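# Tight Bounds for Online Coflow Scheduling in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chowdhury, Khuller, Purohit, Yang and You gave a 2-approximation for the weighted completion time of coflows in a capacitated network, both with prescribed paths and with free routing. They asked for online algorithms for weighted flow time. We study this question when the links of the online algorithm are faster by a constant factor.

Let $K$ be the number of flow classes: source–sink pairs under free routing, and paths when paths are prescribed. We give a deterministic algorithm that is $K(1+1/\epsilon)$-competitive at speed $1+\epsilon$. It knows the classes in advance and learns each demand on release. We then show that no constant speed helps much. For all constants $s\ge1$ and $\delta>0$ and all large $K$, in either model, there is a directed network on which every randomized algorithm with speed $s$ has ratio at least $K^{1-\delta}$.

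In terms of network size, the two models separate. With prescribed paths and $m$ links, the optimal worst-case ratio is $2^{\Theta(m)}$ at every constant speed above 1. The previous lower bound was $\Omega(\log m)$. With free routing and $n$ nodes, it is $\Theta(n^2/\epsilon)$ at speed $1+\epsilon$ for $\epsilon\le 1/40$, and it lies between $n^{1-\delta}$ and $O(n^2)$ at every constant speed above 1.

## 1 Introduction

Applications that span several datacenters move their data in groups of transfers. A shuffle, or one exchange of model updates, is of no use until its last transfer ends. Such a group is called a *coflow* [2].

Chowdhury et al. [1] studied coflows in an arbitrary capacitated network, in two models. In the *single path* model [3], every flow comes with the path that it must use. In the *free path* model [4], the scheduler may split and reroute flows at will. For total weighted completion time they obtained the same approximation ratio and the same hardness in both models. They named online scheduling for weighted *flow time*, the time from release to completion, as the next major challenge.

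Even on a single link, no online algorithm is constant-competitive for weighted flow time [9, 10]. The usual remedy is to give the algorithm faster links than the optimum has [11]. Wide-area bandwidth is expensive, so the speeds of interest are $1+\epsilon$ and small constants. This leaves three questions. What is the best ratio at speed $1+\epsilon$? Does a constant factor more bandwidth improve it substantially? Does control over routing matter?

### 1.1 Related Work

For weighted completion time, coflow scheduling has online algorithms [5] and non-clairvoyant algorithms [6]. For flow time, Kulkarni and Li [7] gave an offline approximation for the concurrent open shop. Dinitz and Moseley [8] gave a $(2+\epsilon)$-speed algorithm for individual flows whose only constraints are at their two endpoints.

Scheduling individual flows is a case of the *polytope scheduling problem* of Im, Kulkarni and Munagala [12]. Constant ratios at speed $1+\epsilon$ are known under substitutes or submodularity conditions [14, 16]. These cover routing to a single sink, but not multicommodity flow [15].

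The closest upper bound is also due to Im, Kulkarni and Munagala [13]. For $K$ job types, they adapted the MaxWeight rule of queueing theory [17] into a non-clairvoyant $(1+\epsilon)$-speed $O(K^3/\epsilon^3)$-competitive algorithm (we quote the bound from [16]). Giving each flow the weight of its coflow extends this to coflows with ratio $O(K^4/\epsilon^3)$. Thus their work already implies a bounded ratio on each fixed network. The optimal ratio was not known.

The lower bound of [12] concerns deterministic non-clairvoyant algorithms on general polytopes, and it is polynomial in the number of jobs. The closest lower bound to ours is due to Jäger, Lindermayr and Zondervan [16]. With $D$ resources, they show that speed $O(\log D)$ suffices for a constant ratio and that speed $\Omega(\sqrt{\log D})$ is necessary. At constant speed they prove a ratio of $\Omega(\log D)$, even for randomized clairvoyant algorithms. This gives $\Omega(\log m)$ in the single path model.

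### 1.2 Our Contributions

The table summarizes our bounds on the optimal worst-case competitive ratio. Here $\delta>0$ is any constant. The upper bounds are deterministic and hold for arbitrary coflows. The lower bounds hold for randomized clairvoyant algorithms on directed networks, even if every coflow is a single flow.

| Model | Speed | Upper bound | Lower bound |
|---|---|---|---|
| either, $K$ classes | $1+\epsilon$, $\epsilon\le1/40$ | $K(1+1/\epsilon)$ | $\Omega(K/\epsilon)$ |
| either, $K$ classes | any constant $s>1$ | $O(K)$ | $K^{1-\delta}$ |
| single path, $m$ links | any constant $s>1$ | $O(2^m)$ | $2^{\Omega(m)}$ |
| free path, $n$ nodes | $1+\epsilon$, $\epsilon\le1/40$ | $O(n^2/\epsilon)$ | $\Omega(n^2/\epsilon)$ |
| free path, $n$ nodes | any constant $s>1$ | $O(n^2)$ | $n^{1-\delta}$ |

So the number of classes essentially determines the worst-case ratio at every constant speed above 1. Free routing reduces the dependence on network size from exponential to polynomial. We do not determine the exact exponent of $n$ in the last row.

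The exponential lower bound also applies to polytope scheduling with a binary constraint matrix. There it raises the bound at constant speed from $\Omega(\log D)$ to $2^{\Omega(D)}$. We also give a non-clairvoyant algorithm with ratio $12K/\epsilon^2$ for $\epsilon\le1$.

Our algorithm is MaxWeight, as in [13], with each queue normalized by its proportionally fair rate [18]. This normalization makes coflows cost no more than single flows. The analysis applies known single-machine potentials [14, 19, 20, 21] to each queue.

The lower bounds are the main technical part. The single path instance is recursive, like those of [12, 16]. We use an error-correcting code to keep the number of paths nearly linear in the ratio, and sampling to keep the number of links logarithmic. We then simulate prescribed paths in the free path model. The simulation uses lattice points on a sphere, an idea of Behrend [22] that has been used to force unique paths in graphs [23, 24].

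### 1.3 Paper Organization

Section 2 defines the problem, and Section 3 describes the feasible rates in the two models. Section 4 gives the algorithms and their analysis. Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Model and Problem Definition

The network is a directed graph with $n$ nodes, $m$ links and positive capacities $c(e)$. Coflow $j$ has a release time $r_j$, a weight $w_j>0$ and a set of flows, all released at $r_j$. Each flow has a source, a sink and a demand. As in [1], transmission is instantaneous, nodes do not store data in transit, and rates may change at any time. The completion time $C_j$ is the time at which the last flow of the coflow finishes. The objective is $\sum_j w_j(C_j-r_j)$.

The *class* of a flow is its path in the single path model, and its source–sink pair in the free path model. The algorithm knows the network and a list of $K$ classes that may occur. It can always take this list to be all simple paths, so that $K\le2^m$, or all connected pairs, so that $K\le n(n-1)$. Flows of one class are interchangeable. We therefore merge them within a coflow and assume that **each coflow has at most one flow of each class**.

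An online algorithm learns of a coflow at its release. It is *clairvoyant* if it then learns the demands as well. It has *speed* $s$ if all its capacities are multiplied by $s$. It is $\kappa$-*competitive* if on every fixed instance its expected cost is at most $\kappa\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the offline optimum at speed 1.

We use continuous time, whereas [1] uses unit slots. With integer release times, a clairvoyant algorithm can average its continuous schedule over each slot. This delays each coflow by less than 1, and so adds at most 1 to the ratio. Our lower bounds hold in the slotted model after scaling time.

## 3 The Rate Region

Let $P\subseteq\mathbb R_{\ge0}^K$ be the set of vectors $y$ such that all classes $i$ can be transmitted simultaneously at rates $y_i$, at speed 1. At speed $s$ the set is $sP$.

### 3.1 Model-specific Constraints

In the single path model, $y\in P$ if and only if $\sum_{i:\,e\in i}y_i\le c(e)$ for every link $e$. In the free path model, $y\in P$ if and only if there is a feasible multicommodity flow with values $y_i$.

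In both cases $P$ is compact, convex and downward closed, and it contains a strictly positive vector. Our upper bounds use nothing else. In both cases we can also maximize a linear function over $P$ with a linear program of size polynomial in $K$ and the network.

### 3.2 Fair Rates

**Proposition 3.1.** *There is a strictly positive $\rho\in P$ such that*
$$\sum_{i=1}^K \frac{y_i}{\rho_i}\le K\qquad\text{for all }y\in P. \tag{1}$$
*A strictly positive $\rho\in P$ that satisfies (1) with $2K$ on the right can be found with $O(K\log (2K))$ linear optimizations over $P$.*

*Proof.* Let $\rho$ maximize $\sum_i\log\rho_i$ over $P$. The derivative at $\rho$ in the direction $y-\rho$ is $\sum_i y_i/\rho_i-K$. It is at most 0, which gives (1).

For the second claim, let $\mu_i=\max_{y\in P}y_i$ and start from $\rho=\mu/K\in P$. While some $y\in P$ has $\sum_iy_i/\rho_i>2K$, replace $\rho$ by $(2K\rho+y)/(2K+1)$. This multiplies $\prod_i\rho_i$ by
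$$\Big(\frac{2K}{2K+1}\Big)^K\prod_i\Big(1+\frac{y_i}{2K\rho_i}\Big)\ge 2e^{-1/2}>1.2 .$$
Since $\rho\le\mu$ throughout, the product can grow by a factor of at most $K^K$. ∎

## 4 Online Algorithms

Give every flow $f$ the weight $w_f$ of its coflow. A flow is *alive* if it is released and unfinished. Let $W_i(t)$ be the total weight of the alive flows of class $i$ in the algorithm's schedule.

### 4.1 Fair MaxWeight Algorithm

Let $s=1+\epsilon$ and $\beta=\epsilon/(2s)$. Compute $\rho$ as in Proposition 3.1. Whenever a flow is released or finishes, do the following.

1. Choose $y\in P$ that maximizes $\sum_i W_i\,y_i/\rho_i$, with $y_i=0$ if $W_i=0$.
2. Give class $i$ the total rate $x_i=sy_i$, routed as in the solution of Step 1 scaled by $s$.
3. Divide $x_i$ among the alive flows of class $i$ by one of two rules.
   - **Clairvoyant rule.** Give all of it to a flow with the smallest ratio of remaining demand to weight.
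   - **Non-clairvoyant rule** [20, 21]. Order the flows by release time, with ties broken in a fixed way. Let $S_f$ be the total weight of the alive flows up to and including $f$. Give $f$ a share proportional to the length of $[S_f-w_f,S_f]\cap[(1-\beta)W_i,W_i]$.

Each event requires one linear program. Rates are constant between events, and some flow has a positive rate whenever any is alive. Hence all flows finish.

### 4.2 Analysis

Fix any speed-1 schedule of finite cost, which we call the *reference*, and mark its quantities with a star. Let $q_f(t)$ and $q_f^*(t)$ be the remaining demands of $f$ in the two schedules.

The next two lemmas concern one class, so we drop the index $i$. Thus $x$ and $x^*$ are the rates of the class, and $W$ and $W^*$ are its alive weights. All integrals are over time. Both potentials are absolutely continuous between events, and derivatives are taken almost everywhere.

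**Lemma 4.1.** *Under the clairvoyant rule, $\int xW\le\int x^*W+\int xW^*$.*

*Proof.* Let $\tau_f=q_f/w_f$ and $\tau_f^*=q_f^*/w_f$. Number the flows in order of release, and sum over released flows in
$$\Phi=\sum_{f\le g}w_fw_g\min(\tau_f,\tau_g)-\sum_{f,g}w_fw_g\min(\tau_f,\tau_g^*).$$
Then $\Phi$ is zero before the first release and after both schedules end. It is continuous at completions.

When $g$ is released, the first sum gains $\sum_{f\le g}w_fw_g\min(\tau_f,\tau_g)$. Since $\tau^*_g=\tau_g$ at that moment, the second sum gains the same terms and further nonnegative ones. So $\Phi$ never jumps up, and therefore $\int\Phi'\ge0$.

Between events, the served flow $f$ has the smallest $\tau_f$ among the alive flows, and $\tau_f$ falls at rate $x/w_f$. Hence the first sum falls at rate exactly $xW$.

A term of the second sum is nonzero only if $f$ is alive in the algorithm and $g$ is alive in the reference. It then falls at rate at most $w_gx_f+w_fx_g^*$, where $x_f$ and $x_g^*$ are the rates of these flows. So the second sum falls at rate at most $xW^*+x^*W$. Thus $\Phi'\le-xW+xW^*+x^*W$, and the lemma follows. ∎

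**Lemma 4.2.** *Under the non-clairvoyant rule, $(1-\beta)\int xW\le\int x^*W+\frac{1-\beta}{\beta}\int xW^*$.*

*Proof.* Let $\Phi=\sum_f S_f\max(q_f-q_f^*,0)$, summed over the flows alive in the algorithm. A new flow comes last in the order and contributes zero. A completion only lowers the other values $S_f$. So again $\int\Phi'\ge0$.

Transmission in the reference raises $\Phi$ at rate at most $x^*W$. In the algorithm, flow $f$ has rate at most $xw_f/(\beta W)$. So the flows that the reference has already finished receive total rate at least $x-xW^*/(\beta W)$. Each of them has $q_f-q_f^*>0$, and each with positive rate has $S_f\ge(1-\beta)W$. Therefore
$$\Phi'\le x^*W-(1-\beta)\big(xW-xW^*/\beta\big).\qquad∎$$

**Theorem 4.3.** *In both models, Fair MaxWeight at speed $1+\epsilon$ is $K(1+1/\epsilon)$-competitive under the clairvoyant rule, for every $\epsilon>0$. Under the non-clairvoyant rule it is $12K/\epsilon^2$-competitive for $0<\epsilon\le1$. With the efficiently computed $\rho$ of Proposition 3.1, both bounds double.*

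*Proof.* Let $\Lambda(t)=\sum_iW_iy_i/\rho_i$ be the optimum of Step 1. Let $A^*(t)$ be the total weight of the coflows alive in the reference, so that its cost is $\int A^*$. We use three inequalities.

- Since $\rho\in P$, we have $\Lambda\ge\sum_iW_i$. Every alive coflow has an alive flow, so the algorithm's cost is at most $\int\Lambda$.
- Since $x^*\in P$, we have $\sum_iW_ix_i^*/\rho_i\le\Lambda$.
- A coflow has at most one flow per class, so $W_i^*\le A^*$. By (1), $\sum_iW_i^*x_i/\rho_i\le sKA^*$.

Divide the inequality of Lemma 4.1 for class $i$ by $\rho_i$ and sum over $i$. This gives
$$s\int\Lambda\le\int\Lambda+sK\int A^*,$$
so $\int\Lambda\le K(1+1/\epsilon)\int A^*$.

Since $(1-\beta)s=1+\epsilon/2$, Lemma 4.2 gives in the same way
$$\frac\epsilon2\int\Lambda\le\frac{1+\epsilon/2}{\beta}\,K\int A^*.$$
The ratio is then at most $2(2+\epsilon)(1+\epsilon)K/\epsilon^2\le12K/\epsilon^2$. ∎

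## 5 Lower Bounds

Throughout this section, every coflow is a single flow, and algorithms may be randomized and clairvoyant. Each construction is a finite distribution over instances. We bound $\mathrm{OPT}$ for every outcome and bound the expected cost of every deterministic algorithm from below. The claims then follow by Yao's principle. We write $\mathrm{ALG}$ for the algorithm's cost.

### 5.1 Low Speed on a Line

**Theorem 5.1.** *Let $0<\epsilon\le1/40$ and $n\ge10$. On a directed line with $n$ nodes and unit capacities, every algorithm with speed $1+\epsilon$ has competitive ratio $\Omega(n^2/\epsilon)$.*

The two models coincide on a line, and $K\le n^2$. So this matches Theorem 4.3 up to a constant factor.

*Proof.* Let $q=\lfloor(n-6)/4\rfloor$ and $N=q^2$. We use $4q+5$ consecutive links
$$a_{2q+2},\dots,a_1,\;e_0,\;b_1,\dots,b_{2q+2}.$$
Let $\langle i,j\rangle$ be the path whose first link is $a_i$ and whose last link is $b_j$.

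Choose $\theta\le\epsilon^3/(10N)$ with $1/\theta$ an integer. To *jam* a link during $[t,t+1)$, we release a flow on that link alone at each of the times $t,t+\theta,\dots,t+1-\theta$. Each such flow has demand $\theta$ and weight $\epsilon$.

**The instance.** There is one round of length 2 for each $(i,j)\in[q]^2$, in decreasing lexicographic order. At the start of round $(i,j)$ we release a *left* flow on $\langle2i+1,2j\rangle$ and a *right* flow on $\langle2i,2j+1\rangle$. Both have unit demand and unit weight. One of the two is *marked*, uniformly and independently.

- In the first half of the round, jam $a_{2i+2}$ and $b_{2j+2}$.
- In the second half, jam $a_{2i+1}$ and $b_{2j+2}$ if the left flow is marked. Otherwise jam $a_{2i+2}$ and $b_{2j+1}$.

After the last round, jam $e_0$ for $T=\lfloor N/(20\epsilon)\rfloor$ time units. There are $U=4N+T$ unit-length jams in total.

**The optimum.** Serve every jamming flow immediately. In each round, serve the marked flow in the first half and the other flow in the second half. Neither meets a jammed link while it is served. So $\mathrm{OPT}\le3N+\epsilon U\le4N$.

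**The algorithm.** From the middle of its round to the end of the last jam, a marked flow always has a jammed link on its path. This is immediate in its own round and in the final period. In a later round $(i,j)$, a flow from round $(i',j')$ has $i'>i$ or $j'>j$. Its path therefore contains both $a_{2i+1}$ and $a_{2i+2}$, or both $b_{2j+1}$ and $b_{2j+2}$.

Consider one jam, and let $z$ be the part of its demand that is unfinished when it ends. During the jam the link carries at most $\epsilon+z$ units of marked flows. At least $z/\theta$ jamming flows are unfinished, and they have waited at least $\theta,2\theta,\dots$. So the cost $\gamma$ of this jam's flows is at least $\epsilon z^2/(2\theta)$, and
$$z\le\epsilon+\frac{z^2}{4\epsilon}\le\epsilon+\frac{\theta\gamma}{2\epsilon^2}.$$
Summing over jams, marked flows send at most $2\epsilon U+\theta\,\mathrm{ALG}/(2\epsilon^2)$ units through jammed links.

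If $\mathbb E[\mathrm{ALG}]>N^2/\epsilon$, we are done. Otherwise the expectation of this amount is at most $0.3N+0.05N$.

In the first half of a round, the two new flows share $e_0$, and the mark has not yet affected the input. So the marked flow sends at most $(1+\epsilon)/2\le0.5125$ in expectation. Hence the expected marked demand left after the last jam is at least $N-0.35N-0.5125N\ge N/8$.

Every marked flow that is then unfinished has waited at least $T\ge N/(40\epsilon)$. So $\mathbb E[\mathrm{ALG}]\ge N^2/(320\epsilon)$, and the ratio is at least $N/(1280\epsilon)$. ∎

### 5.2 Every Constant Speed: Single Path Model

**Theorem 5.2.** *Fix $s\ge1$ and $\delta\in(0,1)$. For every sufficiently large $K$ there is a network with $O(\log K)$ links and at most $K$ prescribed paths on which every speed-$s$ algorithm has competitive ratio at least $K^{1-\delta}$. This holds even with unit weights. In particular, the worst-case ratio on networks with $m$ links is $2^{\Omega(m)}$.*

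A *resource system* has $H$ resources of unit capacity and $K$ *types*. Each type is a nonempty set of resources. A flow of type $\pi$ sent at rate $y$ uses $y$ units of every resource in $\pi$.

**Proposition 5.3.** *Fix $s\ge1$ and $\eta\in(0,1)$. For every sufficiently large integer $C$ there is a resource system with $H=O(\log C)$ and $K=O(C^{1+\eta})$ on which every speed-$s$ algorithm has ratio $\Omega(C)$, even with unit weights. The hidden constants depend only on $s$ and $\eta$.*

The instance has $L$ levels, each on a much shorter time scale than the one before. Each level repeatedly offers $k$ competing flows, and reveals too late which of them should have been served first. For the next $C$ rounds, that flow overlaps a moving set $Z(t)$ of resources, and this set is common to all levels. With enough levels, $Z(t)$ cannot carry these flows.

**Parameters.** We may assume that $s$ is an integer. Put
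$$k=4s,\qquad L=64sk(k+1),\qquad B=2\lceil L/\eta\rceil,\qquad\zeta=(k+1)^{-L}.$$
Choose a prime $q=\Theta(C^{2/B})$ with $q\ge B$ and $q^{B/2}\ge2C$. Evaluate $2C$ distinct polynomials of degree less than $B/2$ at $B$ distinct points of $\mathbb F_q$. This gives words $c_1,\dots,c_{2C}\in\mathbb F_q^B$, any two of which differ in at least $B/2$ positions.

**Cells.** A *point* is a tuple $(\beta_1,\lambda_1,\dots,\beta_L,\lambda_L)$, where $\beta_\ell\in[B]$ and $\lambda_\ell$ is a function from $\mathbb F_q$ to $\{0,\dots,k\}$. Let $\mu$ be the uniform probability measure on points.

The set of all points is the only *cell* of depth 0. If $Q$ is a cell of depth $\ell-1<L$, then for $b\in[B]$, $z\in\mathbb F_q$ and $a\in\{0,\dots,k\}$, the set
$$Q[b,z,a]=\{\text{points of }Q\text{ with }\beta_\ell=b\text{ and }\lambda_\ell(z)=a\}$$
is a cell of depth $\ell$. There are $(Bq(k+1))^\ell$ cells of depth $\ell$, each of measure $(B(k+1))^{-\ell}$. The *address* of such a cell is the value of $(\beta_1,\dots,\beta_\ell)$ on it.

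For $r\in[2C]$, define
$$Q^{r,a}=\bigcup_{b\in[B]}Q[b,c_r(b),a].$$
For fixed $r$, the parts $Q^{r,0},\dots,Q^{r,k}$ partition $Q$.

**Lemma 5.4.** *There is a multiset of $M=O(\log C)$ points such that, for any two cells $Q$ and $Q'$, the number of its points in $Q\cap Q'$ lies between $\frac12M\mu(Q\cap Q')$ and $2M\mu(Q\cap Q')$.*

*Proof.* A nonempty intersection fixes at most one value of each $\beta_\ell$ and at most two values of each $\lambda_\ell$. So its measure is at least the constant $\nu=(B(k+1)^2)^{-L}$. Draw $M$ points independently. By the Chernoff bounds, a given pair of cells fails with probability at most $2e^{-M\nu/8}$. There are $q^{O(1)}$ pairs, so a union bound finishes the proof. ∎

**Resources and types.** Fix such a multiset. Each of its $M$ members is a resource. We add one more resource, called a *gate*, for each address of length less than $L$. Thus $H=O(\log C)$.

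There is one type for each cell $Q$ of depth less than $L$, each $r\in[C]$ and each $a\in[k]$. It consists of the gate for the address of $Q$ and the sampled points in $Q^{r,a}$. Thus $K=O(q^LC)=O(C^{1+\eta})$.

**The instance.** Let $p_\ell=(2kC)^{L-\ell}$. A *level-$\ell$ phase* runs on a cell $Q$ of depth $\ell-1$. It consists of $2C$ rounds, and each round consists of $k$ slots of length $p_\ell$. Round $r$ proceeds as follows.

1. Draw a *mark* $a^*\in[k]$, uniformly and independently of all other marks.
2. If $r\le C$, release $k$ flows at the start of the round, one of type $(Q,r,a)$ for each $a\in[k]$. They have demand $p_\ell$ and weight 1. Flow $a^*$ is *marked*.
3. The *busy part* is $Q^{r,0}$ in the first slot and $Q^{r,a^*}$ in each of the other slots. During a slot, the $B$ cells that form the busy part are *active*.
4. If $\ell<L$, then in each slot every active cell runs a level-$(\ell+1)$ phase. Such a phase lasts $2kCp_{\ell+1}=p_\ell$, which is exactly one slot.

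The instance is one level-1 phase on the cell of depth 0, and it lasts $T=2kCp_1$. At each time there are $B^\ell$ active cells of depth $\ell$, one per address, and they are disjoint.

Let $Z(t)$ be the set of sampled points in the active cells of depth $L$. These cells have total measure $\zeta$, so Lemma 5.4 gives
$$|Z(t)|\le2M\zeta. \tag{2}$$

**Lemma 5.5.** *For every outcome, some speed-1 schedule finishes each level-$\ell$ flow within time $kp_\ell$ of its release.*

*Proof.* In each round, serve the marked flow in the first slot and the other flows one per slot, all at rate 1. Phases that run at the same time have different addresses, so no gate is overloaded.

The part being served is never the busy part. So it is disjoint from the cells of all phases that are running inside this one. Two simultaneous phases, neither of which runs inside the other, have disjoint cells. Hence no sampled point is overloaded. ∎

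For a marked level-$\ell$ flow released at time $t_0$, define its *window* to be $[t_0+p_\ell,\ t_0+kCp_\ell)$.

**Lemma 5.6.** *At every time $t$ in its window, a marked level-$\ell$ flow uses at least*
$$h_\ell=\frac{M\zeta B^{1-\ell}}{4(k+1)}$$
*resources of $Z(t)$.*

*Proof.* Let the flow have type $(Q,r,a^*)$. Since $r\le C$, time $t$ lies in the same phase, in some round $r'\ge r$. Let $Q^{r',a'}$ be the busy part at time $t$. For each $b\in[B]$, let $Y_b$ be the union of the active depth-$L$ cells inside $Q[b,c_{r'}(b),a']$. It consists of $B^{L-\ell}$ disjoint cells, so $\mu(Y_b)=\zeta B^{-\ell}$.

If $r'=r$, then $t$ is past the first slot and $a'=a^*$. So every $Y_b$ is contained in $Q^{r,a^*}$.

If $r'>r$, then $c_r(b)\ne c_{r'}(b)$ for at least $B/2$ values of $b$. For each of them, membership in $Y_b$ does not depend on $\lambda_\ell(c_r(b))$. So a $1/(k+1)$ fraction of $Y_b$ lies in $Q[b,c_r(b),a^*]$.

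In both cases, $Q^{r,a^*}\cap\bigcup_bY_b$ has measure at least $\zeta B^{1-\ell}/(2(k+1))$. This set is a disjoint union of intersections of two cells, so Lemma 5.4 applies. ∎

*Proof of Proposition 5.3.* Give each unit of demand of a marked level-$\ell$ flow the *value* $h_\ell$. At each time, $B^{\ell-1}$ phases of level $\ell$ are running. Each releases marked demand $Cp_\ell$ over a period of length $2kCp_\ell$. So for every outcome, the total value is
$$\Gamma=\sum_{\ell=1}^L\frac{TB^{\ell-1}}{2k}\,h_\ell=\frac{LTM\zeta}{8k(k+1)}=8sTM\zeta .$$

*Before the windows.* In the first slot of a round, its $k$ flows share a gate, so together they send at most $sp_\ell$. Nothing released before the end of this slot depends on the round's mark. So the marked flow sends at most $sp_\ell/k=p_\ell/4$ in expectation. The expected value sent before the windows is therefore at most $\Gamma/4$.

*During the windows.* By Lemma 5.6, the rate at which value is sent by flows inside their windows is at most the total load on $Z(t)$. By (2), this load is at most $2sM\zeta$. The value sent during the windows is therefore at most $2sTM\zeta=\Gamma/4$.

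So, in expectation, value at least $\Gamma/2$ is still unsent when the respective windows close. A level-$\ell$ flow with demand $z>0$ left at that moment has flow time at least $kCp_\ell\ge kCz$. Since $h_\ell\le h_1$,
$$\mathbb E[\mathrm{ALG}]\ge\frac{kC\,\Gamma}{2h_1}.$$
The total marked demand is at most $\Gamma/h_L$, and there are $k$ flows for each marked one. Lemma 5.5 thus gives $\mathrm{OPT}\le k^2\Gamma/h_L$. The ratio is at least
$$\frac{Ch_L}{2kh_1}=\frac{C}{2kB^{L-1}}=\Omega(C).\qquad∎$$

*Proof of Theorem 5.2.* A resource system can be realized with $3H$ links. Take nodes $v_0,\dots,v_H$. Join $v_{i-1}$ to $v_i$ by a link of capacity 1 and by a two-link detour of capacity $H$. The path of type $\pi$ takes the direct link if $i\in\pi$ and the detour otherwise. Every type uses some direct link, so the detours never restrict a schedule.

Apply Proposition 5.3 with $\eta=\delta/2$ and $C=\lfloor K^{1-\delta/2}\rfloor$. For large $K$, there are at most $K$ paths, and the ratio is at least $K^{1-\delta}$. ∎

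### 5.3 Every Constant Speed: Free Path Model

All flows in the network just built have the same source and sink, so free routing would reduce it to a single class. We now construct a network in which routing freedom is useless.

**Theorem 5.7.** *Fix $s\ge1$ and $\delta\in(0,1)$. For every sufficiently large $N$ there is a directed acyclic network with unit capacities, at most $N$ nodes and at most $N$ source–sink pairs on which every speed-$s$ algorithm in the free path model has competitive ratio at least $N^{1-\delta}$. This holds even with unit weights.*

We make many copies of each resource, indexed by lattice points. Each type is spread over parallel lines with a direction of its own, and convexity keeps a flow from turning. One pair of terminals serves a whole hyperplane of lines, which keeps the number of pairs small.

**The network.** Take a resource system with resources $1,\dots,H$ and $K$ types. Fix an integer $d\ge3$ and put $R=\lceil((d+1)K)^{1/(d-2)}\rceil$.

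The squared norm takes at most $dR^2+1$ values on $\{0,\dots,R\}^d$, and $(R+1)^d/(dR^2+1)\ge K$. So we can give the types distinct vectors $u_\pi\in\{0,\dots,R\}^d$ that all have the same norm. In particular,
$$\langle u_\pi,u_{\pi'}\rangle<\|u_\pi\|^2\qquad\text{whenever }\pi'\ne\pi. \tag{3}$$

Let $X=\{1,\dots,2dHR\}^d$ and $X'=\{1,\dots,(2d+1)HR\}^d$. Then $|X'|=(1+\frac1{2d})^d|X|\le2|X|$. The network has three kinds of links, all of capacity 1.

- **Copies.** For each resource $i$ and each $x\in X'$ there is a link $(i,x)$ with two end nodes of its own.
- **Connectors.** Let $i<i'$ be consecutive resources of a type $\pi$. A link leads from the head of $(i,x)$ to the tail of $(i',x+(i'-i)u_\pi)$ whenever both copies exist. For $x\in X$, the *$\pi$-line at $x$* is the path through the copies $(i,x+iu_\pi)$, $i\in\pi$.
- **Terminal links.** For each nonempty set $X_{\pi,c}=\{x\in X:\langle u_\pi,x\rangle=c\}$ there is a new source and a new sink, called the pair $(\pi,c)$. For each $x\in X_{\pi,c}$, the source has a link to the start of the $\pi$-line at $x$, and the end of this line has a link to the sink.

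The network is acyclic. Each type has at most $J=3d^2HR^2$ pairs. So there are at most $KJ$ pairs and at most $4H|X|+2KJ$ nodes.

**Lemma 5.8.** *Every path between the terminals of the pair $(\pi,c)$ follows the $\pi$-line at some $x\in X_{\pi,c}$.*

*Proof.* No terminal can be an inner node of a path. Assign the number $\langle u_\pi,x\rangle-i\|u_\pi\|^2$ to the copy $(i,x)$. This number equals $c$ on the first and on the last copy of the path.

A connector of type $\pi'$ from resource $i$ to resource $i'$ changes the number by
$$(i'-i)\big(\langle u_\pi,u_{\pi'}\rangle-\|u_\pi\|^2\big).$$
This is zero if $\pi'=\pi$ and negative otherwise, by (3). So the path uses only connectors of type $\pi$, and it stays on the line that it entered. ∎

**Lemma 5.9.** *Suppose that some speed-$s$ algorithm is $\kappa$-competitive on this network in the free path model, for unit weights. Then some speed-$2s$ algorithm is $J\kappa$-competitive on the resource system, for unit weights.*

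*Proof.* When a flow $f$ of type $\pi$ and demand $p$ is released, give the network algorithm one unit-weight flow $f_c$ of demand $p|X_{\pi,c}|$ for each pair $(\pi,c)$. Send $f$ at $1/|X|$ times the total rate of the flows $f_c$.

By Lemma 5.8, the traffic of each $f_c$ crosses one copy of resource $i$ if $i\in\pi$, and no copy otherwise. So the load on resource $i$ is at most $s|X'|/|X|\le2s$. The sets $X_{\pi,c}$ partition $X$, so $f$ finishes when the last $f_c$ does. Hence our cost is at most that of the network algorithm.

Conversely, take a speed-1 schedule for the resource system. Whenever it sends $f$ at rate $y$, send each $f_c$ at rate $y$ along every one of its lines. A copy lies on at most one line of each type, so its load is at most 1. Every other link carries no more than some adjacent copy. Each $f_c$ finishes together with $f$. Hence the optimum in the network is at most $J$ times the optimum in the resource system. ∎

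*Proof of Theorem 5.7.* Let $\eta=\delta/10$ and $d=2+\lceil2/\eta\rceil$. Take the system of Proposition 5.3 for speed $2s$, so that $H=O(\log C)$ and $K=O(C^{1+\eta})$. Then
$$R^{d-2}=O(K),\qquad R^2=O(K^\eta)=O(C^{2\eta}),\qquad J=O(C^{3\eta}),$$
and $|X|=O(H^dKC^{2\eta})$. So the network has $O(C^{1+4\eta})$ nodes and pairs.

By Lemma 5.9, every speed-$s$ algorithm on this network has ratio $\Omega(C/J)=\Omega(C^{1-3\eta})$. Choose $C=\lfloor N^{1-5\eta}\rfloor$. For large $N$, there are at most $N$ nodes and at most $N$ pairs, and the ratio is at least $N^{1-8\eta}\ge N^{1-\delta}$. ∎

## 6 Conclusion

At every constant speed above 1, the optimal worst-case ratio for the weighted flow time of coflows is nearly linear in the number of flow classes. A MaxWeight rule attains it already at speed $1+\epsilon$. Measured by network size, the ratio is exponential with prescribed paths and polynomial with free routing, although the offline bounds of [1] are the same in the two models.

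Three questions remain open. First, in the free path model at large constant speeds, we have only placed the exponent of $n$ between 1 and 2. Second, Theorem 5.7 uses the directions of the links, and undirected networks may behave better at such speeds. Third, we do not know whether non-clairvoyant algorithms need the factor $1/\epsilon^2$.
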